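# A Sharp Dimension Threshold for the Proximal Point Algorithm with Metric Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point algorithm generated by the metric resolvent of a maximal monotone operator, with a constant parameter, in a finite dimensional Banach space. If the space is smooth, strictly convex and of dimension at most three, and the set of null points is nonempty and bounded, then the iterates approach that set. In every finite dimension from four on, convergence fails for every non-Euclidean norm whose square is $C^\infty$ with positive definite Hessian away from the origin. For each such norm we construct a Lipschitz monotone operator with a unique null point and an orbit that escapes to infinity at linear speed. For this class of norms and operators with a unique null point, the algorithm therefore always converges if and only if the space is Hilbert or has dimension at most three. Divergence persists under constant relaxation and constant inertia in $(-1,1)$. It also occurs in $\ell_p^d$ for each $1<p<\infty$, $p\neq2$, and some finite $d$.

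**Keywords** Metric resolvent, proximal point algorithm, split common null point problem, inertial method, Banach spaces

**MSC(2010)** 47H05, 47J25, 46C15, 52A21.

## 1. Introduction

Let $E$ be a reflexive, smooth and strictly convex real Banach space with normalized duality mapping $J$, and let $A:E\to2^{E^*}$ be maximal monotone. The *null point problem* asks for $x^*\in E$ with
$$0\in Ax^*. \tag{1.1}$$
Its solution set is written $A^{-1}0$. In a Hilbert space, Rockafellar [13] proved that the iterates of $(I+\lambda A)^{-1}$ converge weakly to a solution whenever one exists. Byrne et al. [3] extended the method to the *split common null point problem*, in which one also requires $0\in B(Lx^*)$ for a second maximal monotone operator $B$ and a bounded linear operator $L$.

Outside Hilbert spaces there are two resolvents,
$$\Psi^A_\lambda=(J+\lambda A)^{-1}J,\qquad Q^A_\lambda=(I+\lambda J^{-1}A)^{-1}.$$
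The *generalized resolvent* $\Psi_\lambda^A$ does not increase a Bregman distance to the null points. In finite dimensions its iterates converge whenever a null point exists [8]. The *metric resolvent* $Q^A_\lambda$ includes the nearest point projection and the usual proximal mapping as special cases (see [1]). It gives the iteration
$$x_{n+1}=Q_\lambda^Ax_n, \tag{1.2}$$
and the following direct analogue of the method of [3]:
$$x_{n+1}=Q^A_\lambda\big(x_n-\gamma_nJ_{E_1}^{-1}L^*J_{E_2}(I-Q^B_\lambda)Lx_n\big). \tag{1.3}$$

Convergence theorems in Banach spaces usually concern modifications of these schemes. Ohsawa and Takahashi [12] and Takahashi [17] add a projection onto an intersection of auxiliary sets at each step. Jude, Ugwunnadi and Ali [6] work in 2-uniformly convex and uniformly smooth spaces. Their inertial method uses $Q^B_\lambda$ only to produce a direction, moves in the dual space, and then applies $\Psi^A_\lambda$.

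The unmodified iteration (1.2) is a case of the nonlinear proximal point algorithm of Luque [11]. The closest work we know is that of Laude and Patrinos [10], who studied this algorithm in finite dimensions and obtained results on limit points, and rates under growth conditions. The counterexamples of Güler [5] for the Hilbert space method, and of Bolte and Pauwels [2] for several descent methods, concern bounded sequences. They do not settle the following questions.

1. Does (1.2) converge when $E$ is finite dimensional and (1.1) has exactly one solution?
2. If it does not always converge, for which norms does it?

Call a norm on a finite dimensional space *regular* if its square is $C^\infty$ with positive definite Hessian away from the origin. Regular spaces satisfy the geometric assumptions of [6]. We answer the first question in the negative, and the second completely for regular norms (Corollary 3.1):

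> In a regular space $E$, the iteration (1.2) converges for every maximal monotone operator with a unique null point, and every starting point, if and only if $\dim E\le3$ or $E$ is a Hilbert space.

The convergence half needs only smoothness and strict convexity (Theorem 3.1). The divergence half (Theorem 3.2) uses Lipschitz operators and also covers the relaxed inertial scheme
$$\begin{cases}u_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)u_n+\gamma Q_\lambda^Au_n,\quad n\ge0,\end{cases} \tag{1.4}$$
with fixed $\gamma>0$ and $|\theta|<1$. Section 4 treats finite dimensional $\ell_p$ spaces, whose norms are not regular.

Both halves come from one picture. An orbit can escape if its residuals $J(x_{n-1}-x_n)$ circulate near a hyperplane section of a dual sphere while the average step points outward. In dimension three the section is a plane curve. Monotonicity then determines how the residuals are distributed along it, and Minkowski's mixed area inequality makes the average step point inward. In dimension four the residuals can follow a nonplanar loop, and this restriction disappears.

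To build the loop we use two classical ideas from rigidity theory: Cauchy's opening of a convex arm, and the unfolding of a space curve about a chord (compare Sallee [15] and Connelly [4]). We prove the version that we need.

## 2. Preliminaries

From now on $E$ is finite dimensional, smooth and strictly convex. Then $E^*$ has the same properties and $J$ is a homeomorphism. We write the duality pairing $\langle\cdot,\cdot\rangle$ in either order. The metric resolvent is characterized by
$$y=Q^A_\lambda x\iff J(x-y)\in\lambda Ay .$$

If $E$ is regular, so are its subspaces and its dual. In that case $J^{-1}=\nabla H$, where $H=\frac12\|\cdot\|_{E^*}^2$, is a diffeomorphism away from the origin. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$. For functions and curves, "smooth" means $C^\infty$. Euclidean norms are written $|\cdot|$.

**Lemma 2.1.** [14, Chapter 12] *If $A$ is maximal monotone and $A^{-1}0$ is nonempty and bounded, then some ball $U$ about $0\in E^*$ lies in the range of $A$, and $A^{-1}U$ is bounded.*

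**Lemma 2.2.** [9] *Suppose that $\langle x-x',a-a'\rangle\ge|a-a'|^2$ for all $(x,a),(x',a')$ in a set $S\subset\mathbb R^d\times\mathbb R^d$. Then $S$ lies in the graph of a monotone, $1$-Lipschitz mapping of $\mathbb R^d$ into itself.*

This is Kirszbraun's theorem applied to $x\mapsto2a-x$. The extension is maximal monotone, so its set of null points is convex.

**Lemma 2.3.** [7] *A real Banach space of dimension at least three is a Hilbert space if each two dimensional subspace is the range of a linear projection of norm one.*

**Lemma 2.4.** [16, Chapter 7] *Let $D$ be a plane convex body with support function $S$, outer unit normal $\mathbf n$ and arc length $\ell$. Then*
$$\int_{\partial D}S(-\mathbf n)\,d\ell\ge\int_{\partial D}S(\mathbf n)\,d\ell .$$

This is Minkowski's inequality $V(D,-D)\ge V(D,D)$ for mixed areas.

**Lemma 2.5.** *For $C^2$ curves $a$ in $E^*$ and $z$ in $E$, and for $\psi<\varphi$,*
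$$\begin{aligned}\langle a(\varphi)-a(\psi),z(\varphi)-z(\psi)\rangle={}&(\varphi-\psi)\int_\psi^\varphi\langle a',z'\rangle\\&-\frac12\iint_{[\psi,\varphi]^2}\langle a'(\zeta)-a'(\eta),z'(\zeta)-z'(\eta)\rangle\,d\zeta\,d\eta.\end{aligned} \tag{2.1}$$
*The last term depends linearly on the kernel $\langle a''(\zeta),z''(\eta)\rangle$. If the kernel changes uniformly by at most $\varepsilon$, this term changes by at most $\varepsilon(\varphi-\psi)^4$.*

**Proof.** Expanding the double integral gives (2.1). Its integrand is the integral of the kernel over $[\eta,\zeta]^2$. □

## 3. Main results

We first prove convergence in dimension at most three. We then give a geometric condition that forces divergence, and verify it in all regular non-Hilbert spaces of higher dimension.

### 3.1. Convergence in dimension at most three

Let $D\subset\mathbb R^2$ be a strictly convex body with $C^1$ boundary of length $P$. Let $b(\vartheta)$ be the boundary point with outer normal $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Call a continuous real function $\vartheta$ on an interval *$\eta$-admissible* if
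$$\big(b(\vartheta(t))-b(\vartheta(s))\big)\cdot\int_s^t\mathbf n(\vartheta)\le\eta(t-s)\qquad\text{for all }s<t. \tag{3.1}$$
This property is preserved by restriction and by increasing affine changes of time.

**Lemma 3.1.** *If $\vartheta$ is $0$-admissible on $[0,1)$, then $\vartheta$ is monotone, and the arc length $\ell(t)$ travelled by $b(\vartheta(t))$ is a convex function of $t$.*

**Proof.** Suppose that $\vartheta$ is not monotone. After reflecting the plane if necessary, there are $s<t$ with $\vartheta(s)=\vartheta(t)$ and $0<\vartheta-\vartheta(s)<\pi/2$ on $(s,t)$. Apply (3.1) to $s$ and $t'\in(s,t)$, divide by the length of the chord, and let $t'\uparrow t$. We obtain $\int_s^t\sin(\vartheta-\vartheta(s))\le0$, which is false.

We may therefore assume that $\vartheta$ is nondecreasing. Convexity is a local property, so after a rotation we may also assume $|\vartheta|<\pi/2$. Let $u(t)$ be the second coordinate of $b(\vartheta(t))$, and let $R(t)=\int^t\cos\vartheta$. Then
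$$db=(-\tan\vartheta,1)\,du,\qquad \mathbf n(\vartheta)\,dt=(1,\tan\vartheta)\,dR .$$
On $[s,t]$, let $z$ be $u$ minus the affine function of $R$ that agrees with $u$ at both ends. Inequality (3.1) says that $\int_s^t\tan\vartheta\,dz\ge0$. Integration by parts gives
$$\int_s^tz\,d(\tan\vartheta)\le0 .$$
If $u$ were not convex in $R$, we could choose $[s,t]$ with $z>0$ in its interior. Then $u$, and hence $\vartheta$, would be nonconstant there, and the integral would be positive. Thus $d\ell/dt=du/dR$ is nondecreasing. □

**Lemma 3.2.** *Let $\vartheta_j$ be $\eta_j$-admissible on $[0,1]$, with $\eta_j\to0$ and $\vartheta_j(0)$ bounded. Suppose that for each $j$ the interval $[0,1]$ is divided into $k$ intervals, with $k$ fixed, on each of which $\vartheta_j$ has oscillation at most $\pi/2$. Then a subsequence converges locally uniformly on $[0,1)$ to a $0$-admissible function.*

**Proof.** Pass to a subsequence along which the division points converge, the functions $\int_0^t\mathbf n(\vartheta_j)$ converge uniformly to $N(t)$, and the graphs of $\vartheta_j$ converge in the Hausdorff metric to a compact set $Z$. Write $Z_t$ for the fibre of $Z$ over $t$. Then
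$$(b(\vartheta')-b(\vartheta))\cdot(N(t')-N(t))\le0\qquad(\vartheta\in Z_t,\ \vartheta'\in Z_{t'}). \tag{3.2}$$
It suffices to prove that $Z_t$ is a singleton for each $t<1$.

By the intermediate value theorem, $Z_t$ and $\bigcup_{t<s<t+\delta}Z_s$ are intervals. For small $\delta$, no limiting division point lies in $(t,t+\delta)$, so the second interval has length at most $\pi/2$. As $\delta\downarrow0$, its closure decreases to a compact interval $I\subset Z_t$.

Let $\vartheta^*$ be the midpoint of $I$, and choose points of $Z$ with times $t_i>t$ that converge to $(t,\vartheta^*)$. A subsequence of $(N(t_i)-N(t))/(t_i-t)$ converges to a point of $\operatorname{conv}\mathbf n(I)$. This point is a positive multiple of $\mathbf n(\bar\vartheta)$ for some $\bar\vartheta\in I$. By (3.2), $\vartheta^*$ minimizes $b(\cdot)\cdot\mathbf n(\bar\vartheta)$ on $Z_t$.

This function increases strictly on $[\bar\vartheta-\pi,\bar\vartheta]$ and decreases strictly on $[\bar\vartheta,\bar\vartheta+\pi]$. So it has no minimum in the interior of $I$, and $I=\{\bar\vartheta\}$. The minimizer $\vartheta^*=\bar\vartheta$ is then also a strict local maximizer, which forces $Z_t=\{\bar\vartheta\}$. □

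**Lemma 3.3.** *Let $\vartheta_j$ be $\eta_j$-admissible on $[0,1]$, with $\eta_j\to0$, and suppose that $\int_0^t\mathbf n(\vartheta_j)\to0$ uniformly in $t$. Then, for every continuous $g:\partial D\to\mathbb R$,*
$$\int_0^1g(b(\vartheta_j))\,dt\longrightarrow\frac1P\int_{\partial D}g\,d\ell .$$

**Proof.** We may assume that $|g|\le1$ and $\int g\,d\ell=0$. Divide $[0,1]$ into pieces, ending each piece when $\vartheta_j$ first differs by $\pi/4$ from its value at the start of that piece. The last piece may be incomplete. Over a piece of duration $T$ we have $|\int\mathbf n(\vartheta_j)|\ge T\cos(\pi/4)$. Hence the largest duration tends to zero.

Group the complete pieces into consecutive *rounds* of eight, with durations $T_1,T_2,\dots$. The time left over tends to zero. Fix $\varepsilon>0$. We claim that, for large $j$, every round $k$ other than the first and the last satisfies
$$\Big|\int_{\text{round }k}g(b(\vartheta_j))\,dt\Big|\le T_{k-1}-T_{k+1}+\varepsilon(T_{k-1}+T_k+T_{k+1}). \tag{3.3}$$
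Summing (3.3) gives $\limsup_j|\int_0^1g(b(\vartheta_j))\,dt|\le3\varepsilon$, so the claim proves the lemma.

If the claim fails, take offending triples of rounds with $j\to\infty$. Rescale each triple to $[0,1]$ and reduce its initial angle modulo $2\pi$. By Lemma 3.2 we may pass to a $0$-admissible limit $\vartheta$, with limiting division points $0=t_0\le\dots\le t_{24}=1$ and round durations $T_1,T_2,T_3$.

By Lemma 3.1 we may take $\vartheta$ nondecreasing. Whenever $t_i<1$, we have $\vartheta(t_i)=\vartheta(0)+i\pi/4$, and $\vartheta\le\vartheta(t_i)+\pi/4$ on $[t_i,t_{i+1})$. Up to null sets, the three rounds therefore correspond to $\ell\in[0,P]$, $[P,2P]$ and $[2P,3P]$.

Since $\ell$ is convex, the image of $dt$ under $\ell$ consists of a possible atom at $0$ and a nonincreasing density $\rho\ge0$ on $(0,\infty)$. Thus $T_1\ge P\rho(P)$ and $T_3\le P\rho(2P)$. As $g$ has mean zero,
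$$\Big|\int_{\text{round }2}g\,dt\Big|=\Big|\int_P^{2P}g\,\big(\rho-\rho(2P)\big)\,d\ell\Big|\le P\big(\rho(P)-\rho(2P)\big)\le T_1-T_3 .$$
The offending triples give the lower bound $T_1-T_3+\varepsilon$ for the same quantity, a contradiction. □

**Theorem 3.1.** *Let $E$ be smooth and strictly convex with $\dim E\le3$. Let $A$ be maximal monotone with $A^{-1}0$ nonempty and bounded, and let $\lambda>0$. Then every sequence generated by (1.2) satisfies*
$$\|x_{n+1}-x_n\|\to0,\qquad \operatorname{dist}(x_n,A^{-1}0)\to0 .$$
*In particular, it converges if the null point is unique.*

**Proof.** Replacing $A$ by $\lambda A$, we take $\lambda=1$. We may also take $\dim E=3$, by forming the $\ell_2$-sum with a Euclidean space on which the operator acts as the identity.

Put $v_n=x_{n-1}-x_n$ and $a_n=Jv_n\in Ax_n$. Monotonicity gives
$$\|v_{n+1}\|^2\le\langle v_{n+1},a_n\rangle\le\|v_{n+1}\|\,\|v_n\|. \tag{3.4}$$
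So $\|v_n\|$ decreases to a limit. If the limit is zero, the result follows from Lemma 2.1 and the closedness of the graph of $A$.

Suppose the limit is positive, and rescale so that it equals $1$. By (3.4), compactness and smoothness, $a_{n+1}-a_n\to0$. Hence $\|x_{n+k}-x_n\|\to k$ for each fixed $k$, and $\{x_n\}$ is unbounded.

*Step 1: a support function.* Let $K$ be the closed convex hull of $U\cup\{a_n:n\ge1\}$, with $U$ as in Lemma 2.1. Its support function $\sigma$ is Lipschitz and dominates a positive multiple of the norm. If $q\in Az$, then $\langle x_n,a_n-q\rangle\ge\langle z,a_n-q\rangle$, which is bounded below. Therefore, along any subsequence,
$$R_n\to\infty,\quad x_n/R_n\to e,\quad a_n\to a\quad\Longrightarrow\quad\langle e,a\rangle=\sigma(e). \tag{3.5}$$

*Step 2: long windows.* Choose $n_j$ with $R_j:=\sigma(x_{n_j})=\max_{n\le n_j}\sigma(x_n)\to\infty$. Interpolate the sequence linearly, and put $X_j(t)=x_{n_j+R_jt}/R_j$. Since $R_j=O(n_j)$, there is $c>0$ such that $n_j-cR_j\to\infty$ and $\sigma(X_j)\ge1/2$ on $[-c,0]$.

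A subsequence converges uniformly to a Lipschitz curve $X$ with $\sigma(X(t))\le\sigma(X(0))$. So there is $t\in(-c,0)$ at which $X$ and $\sigma\circ X$ are differentiable and $\kappa:=(\sigma\circ X)'(t)\ge0$. Set
$$e=X(t),\qquad w=X'(t),\qquad\Pi=\{q\in E^*:\langle e,q\rangle=\sigma(e)\}.$$
The plane $\Pi$ does not contain $0$. For $q\in K\cap\Pi$, the function $\sigma(X(\cdot))-\langle X(\cdot),q\rangle$ has a minimum at $t$. Thus
$$\langle w,q\rangle=\kappa\ge0\qquad(q\in K\cap\Pi). \tag{3.6}$$

A diagonal choice gives integer windows $[m_j,m_j+N_j]$, with $m_j,N_j\to\infty$, on which, uniformly,
$$x_n/R_j\to e,\qquad x_n-x_{m_j}=(n-m_j)w+o(N_j). \tag{3.7}$$
We may assume that the sets of values of $a_n$ on these windows converge in the Hausdorff metric to a set $\Gamma$. By (3.5), $\Gamma$ lies in $K\cap\Pi$ and on the unit sphere. It is connected because $a_{n+1}-a_n\to0$.

If $\Gamma=\{q\}$, then $w=-J^{-1}q$, contrary to (3.6). So $\Gamma$ is infinite, and by strict convexity it spans $\Pi$ affinely. Hence $\langle w,q\rangle=\kappa$ for all $q\in\Pi$.

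*Step 3: the plane section.* Let $D$ be the section of the dual unit ball by $\Pi$. The plane meets the interior of the ball, so $D$ is a strictly convex body with $C^1$ boundary. Choose Euclidean coordinates on $\Pi$ with origin $p\in\Pi$, and let $S$ be the support function of $D$.

For $q\in\partial D$ with outer normal $\mathbf n$, the affine function $\langle J^{-1}q,\cdot\rangle$ on $\Pi$ has gradient $\mu(q)\mathbf n$, where $\mu$ is positive and continuous. Put $g(q)=\langle J^{-1}q,p\rangle/\mu(q)$. The maximum of this affine function on $D$ is $1$. Its minimum exceeds $-1$, because $-q\notin\Pi$. That is,
$$\mu\,(g+S(\mathbf n))=1,\qquad\mu\,(g-S(-\mathbf n))>-1 .$$
So $2g>S(-\mathbf n)-S(\mathbf n)$, and Lemma 2.4 yields
$$\int_{\partial D}g\,d\ell>0. \tag{3.8}$$

*Step 4: equidistribution.* On the $j$th window choose $q_n\in\partial D$ with $\max_n\|q_n-a_n\|\to0$. Choose normal angles for these points whose successive differences tend uniformly to zero. Give step $n$ the duration $\mu(q_n)/M_j$, where $M_j=\sum_{m_j<n\le m_j+N_j}\mu(q_n)\asymp N_j$. Interpolating the angles linearly defines $\vartheta_j$ on $[0,1]$.

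Monotonicity of $A$ says that $\langle\sum_{m<k\le n}v_k,a_n-a_m\rangle\le0$. This gives (3.1) between any two nodes, with $\eta=o(1)$. To pass to arbitrary times, let $k_j\to\infty$ so slowly that the angle changes by $o(1)$ over $k_j$ steps. For times at most $k_j$ steps apart, the chord in (3.1) is $o(1)$. For other times, rounding to nodes costs $o(1)(t-s)$. So $\vartheta_j$ is $\eta_j$-admissible with $\eta_j\to0$.

Since $\langle w,\cdot\rangle$ is constant on $\Pi$, (3.7) shows that $\int_0^t\mathbf n(\vartheta_j)\to0$ uniformly. By Lemma 3.3 and (3.8), $\int_0^1g(b(\vartheta_j))\,dt$ has a positive limit. On the other hand,
$$\int_0^1g(b(\vartheta_j))\,dt=\frac1{M_j}\sum_n\langle v_n,p\rangle+o(1)=-\frac{N_j}{M_j}\kappa+o(1)\le o(1).$$
This contradiction completes the proof. □

### 3.2. A condition that forces divergence

Let $\alpha:\mathbb T\times[-s_0,0]\to E^*$ and $\nu:\mathbb T\times[-s_0,0]\to E$ be smooth, where $s_0>0$. Define
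$$e(s)=-\frac1{2\pi}\int_{\mathbb T}\nu(\zeta,s)\,d\zeta,\qquad G_s(\psi,\varphi)=-\Big\langle\alpha(\varphi,s)-\alpha(\psi,s),\int_\psi^\varphi\nu(\zeta,s)\,d\zeta\Big\rangle .$$

**Condition L.** There are such mappings with the following properties.

- **(L1)** $\|\alpha\|=1$, and $\nu$ is at each point a positive multiple of $J^{-1}\alpha$.
- **(L2)** The number $k(s)=\langle\alpha(\varphi,s),e(s)\rangle$ does not depend on $\varphi$. Moreover $k(0)>0$, and $\langle\partial_s\alpha(\varphi,0),e(0)\rangle>0$ for all $\varphi$.
- **(L3)** For some $c>0$, $G_0(\psi,\varphi)\ge c(\varphi-\psi)^4$ whenever $0\le\varphi-\psi\le\pi$.

Assume Condition L. By (L1), $\langle\partial_\varphi\alpha,\nu\rangle=\langle\partial_s\alpha,\nu\rangle=0$. By (L2), the symmetric function $G_s$ is $2\pi$-periodic in each variable. Lemma 2.5 and (L3) now give, after decreasing $c$ and $s_0$,
$$G_s(\psi,\varphi)\ge c\operatorname{dist}(\varphi-\psi,2\pi\mathbb Z)^4\qquad\text{for all }s,\psi,\varphi. \tag{3.9}$$

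For $\varphi\ge\varphi_0$, where $\varphi_0\ge1$ is large, set
$$s_\varphi=-\varphi^{-1/4},\quad r_\varphi=1+\varphi^{-1/2},\quad a(\varphi)=r_\varphi\,\alpha(\varphi,s_\varphi),\quad z(\varphi)=-\int_{\varphi_0}^\varphi\zeta^2\nu(\zeta,s_\zeta)\,d\zeta .$$
For $\varphi>\psi\ge\varphi_0$, let $\Delta$ denote the increment from $\psi$ to $\varphi$, and put
$$h=\varphi-\psi,\qquad\delta=\operatorname{dist}(h,2\pi\mathbb Z),\qquad\omega=\delta+\Delta s .$$
In the next two lemmas, the positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on $\varphi_0$. Directly from the definitions,
$$\tfrac14h\varphi^{-5/4}\le\Delta s\le h/\varphi,\qquad|\Delta r|\le2\varphi_0^{-1/4}\Delta s,\qquad\Delta a=O(\omega). \tag{3.10}$$

**Lemma 3.4.** *If $\varphi_0$ is large, then $\langle\Delta a,\Delta z\rangle\ge c\,\varphi_0^{1/2}\omega^2$ for all $\varphi>\psi\ge\varphi_0$.*

**Proof.** *Case I: $h\le\pi$.* Apply (2.1) on $[\psi,\varphi]$ to the curves $a$ and $z/\varphi^2$, with $\varphi$ fixed. As $\varphi_0\to\infty$, their kernel tends uniformly to $-\langle\partial_\varphi^2\alpha(\zeta,0),\partial_\varphi\nu(\eta,0)\rangle$. So the last term of (2.1) equals $G_0(\psi,\varphi)+o(1)h^4$, which is nonnegative. Also
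$$\langle a'(\zeta),z'(\zeta)\rangle=\tfrac12\zeta^{1/2}\langle\alpha,\nu\rangle\ge c\varphi_0^{1/2}.$$
Since $\omega\le2h$, the assertion follows.

*Case II: $h>\pi$.* Write $-\nu=e(s)+\partial_\varphi y$, where $y(\varphi,s)$ is smooth and periodic in $\varphi$. Integration by parts and (3.10) give, for every $h>0$,
$$\Delta z=\int_\psi^\varphi\zeta^2e(s_\zeta)\,d\zeta+\varphi^2\big(y(\varphi,s_\varphi)-y(\psi,s_\varphi)\big)+O(\varphi h). \tag{3.11}$$
For $\psi\le\zeta\le\varphi$, (L2) yields
$$\begin{aligned}\langle\alpha(\varphi,s_\varphi),e(s_\zeta)\rangle&\ge k(s_\zeta)+c(s_\varphi-s_\zeta),\\ \langle\alpha(\psi,s_\psi),e(s_\zeta)\rangle&\le k(s_\zeta)-c(s_\zeta-s_\psi).\end{aligned}$$
Together with the bound on $\Delta r$, this gives $\langle\Delta a,e(s_\zeta)\rangle\ge c\Delta s$. Furthermore $\int_\psi^\varphi\zeta^2d\zeta\ge\varphi^2h/3$, and
$$\Delta a=r_\varphi\big(\alpha(\varphi,s_\varphi)-\alpha(\psi,s_\varphi)\big)+O(\Delta s).$$
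From (3.9)–(3.11) we obtain
$$\varphi^{-2}\langle\Delta a,\Delta z\rangle\ge c\delta^4+ch\Delta s-C(\delta+\Delta s)h/\varphi .$$

By Young's inequality, $C\delta h/\varphi\le\frac c2\delta^4+C'(h/\varphi)^{4/3}$. Since $h>1$, (3.10) gives
$$(h/\varphi)^{4/3}\le h^2\varphi^{-4/3}\le4\varphi^{-1/12}h\Delta s .$$
So for large $\varphi_0$ the negative terms are absorbed, and $\langle\Delta a,\Delta z\rangle\ge c\varphi^2(\delta^4+h\Delta s)$. Finally, $\delta^4+h\Delta s$ is at least $(\Delta s)^2$, and also at least $2\delta^2(h\Delta s)^{1/2}\ge\delta^2\varphi^{-5/8}$. This proves the assertion. □

**Lemma 3.5.** *Suppose that $E$ satisfies Condition L, and let $\lambda,\gamma>0$ and $|\theta|<1$. Then there are a Lipschitz monotone mapping $A:E\to E^*$ with $A^{-1}0=\{0\}$ and starting points for which (1.4) satisfies*
$$\liminf_{n\to\infty}\frac{\|x_n\|}n>0,\qquad\|u_n-Q^A_\lambda u_n\|>1\quad\text{for all }n. \tag{3.12}$$

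**Proof.** It suffices to treat $\lambda=1$, since we may divide the resulting operator by $\lambda$. Identify $E$ and $E^*$ with $\mathbb R^d$ by dual bases.

*Step 1: sampling the curve.* Put $v(\varphi)=J^{-1}a(\varphi)=r_\varphi\nu/\langle\alpha,\nu\rangle$, where $\alpha$ and $\nu$ are evaluated at $(\varphi,s_\varphi)$. Introduce a time $t$ by
$$t(\varphi_0)=0,\qquad dt/d\varphi=\varphi^2\langle\alpha,\nu\rangle/r_\varphi .$$
Then $dz/dt=-v$, $d^2v/dt^2=O(\varphi^{-4})$ and $\Delta v=O(\omega)$.

Let $\tau=\gamma/(1-\theta)$. Define $\varphi_n$ by $t(\varphi_n)=\tau n$, and put $a_n=a(\varphi_n)$ and $v_n=v(\varphi_n)$. Note that $\varphi_n^3-\varphi_0^3\asymp n$. For $m<n$, take $(\psi,\varphi)=(\varphi_m,\varphi_n)$. Then
$$\sum_{m<i\le n}\varphi_i^{-4}\le C\int_\psi^\varphi\zeta^{-2}d\zeta\le C\Delta s\le C\omega. \tag{3.13}$$
The trapezoidal rule therefore gives
$$-\tau\sum_{m<i\le n}v_i=\Delta z-\frac\tau2(v_n-v_m)+O(\omega)=\Delta z+O(\omega). \tag{3.14}$$

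*Step 2: the iterates.* Leave $x_0$ free for now. Define the sequence by
$$x_0-x_{-1}=-\tau v_0+\frac{\tau(v_1-v_0)}{1-\theta},\qquad u_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=u_n-\gamma v_n .$$
The vectors $d_n=x_{n+1}-x_n+\tau v_n$ satisfy $d_1=d_0$ and
$$d_n=\theta d_{n-1}+\theta\tau(v_n-v_{n-1})\qquad(n\ge1).$$
Thus $d_n-d_{n-1}=\theta(d_{n-1}-d_{n-2})+O(\varphi_n^{-4})$ for $n\ge2$. For large $\varphi_0$ we have $|\theta|(\varphi_n/\varphi_{n-1})^4\le(1+|\theta|)/2$, so induction gives $d_n-d_{n-1}=O(\varphi_n^{-4})$. By (3.13), $d_n-d_m=O(\omega)$. Summing the recursion, we get
$$(1-\theta)\sum_{m<i\le n}d_i=\theta(d_m-d_n)+\theta\tau(v_n-v_m)=O(\omega).$$

Put $p_n=u_n-v_n=x_{n+1}+(\gamma-1)v_n$. By (3.14), $p_n-p_m=\Delta z+O(\omega)$. Lemma 3.4 allows us to fix $\varphi_0$ so large that
$$\langle p_n-p_m,a_n-a_m\rangle\ge(c\varphi_0^{1/2}-C)\omega^2\ge|a_n-a_m|^2. \tag{3.15}$$

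*Step 3: the operator.* By (L2), we may also assume that, for some $\varepsilon>0$,
$$\langle a_n-w,e(s)\rangle\ge k(0)/2\qquad(|w|\le\varepsilon,\ s_{\varphi_0}\le s\le0,\ n\ge0).$$
Choose $x_0$ so that $p_0=Te(0)$, where $T>0$. By (3.11),
$$\langle p_n-a_n,a_n-w\rangle\ge c(T+\varphi_n^3-\varphi_0^3)-C\varphi_n^2. \tag{3.16}$$
For large $T$ the right side is nonnegative for all $n$. Hence $\langle p_n-w,a_n-w\rangle\ge|a_n-w|^2$.

By this inequality and (3.15), Lemma 2.2 provides a Lipschitz monotone $A$ with $Ap_n=a_n$ for all $n$ and $Aw=w$ for $|w|\le\varepsilon$. Its set of null points is convex and meets this ball only at $0$, so it equals $\{0\}$.

Since $J(u_n-p_n)=Ap_n$, we have $p_n=Q_1^Au_n$, and the sequence obeys (1.4). Finally, $\|u_n-p_n\|=r_{\varphi_n}>1$, and (3.16) with $w=0$ gives the linear growth. □

### 3.3. Divergence from dimension four on

Let $R$ denote the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. We keep the notation $\Delta$ for increments and $\delta$ for $\operatorname{dist}(\varphi-\psi,2\pi\mathbb Z)$. The next lemma says that a nonplanar closed curve lying over an oval has an infinitesimal motion that preserves its arc length and lengthens every chord.

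**Lemma 3.6.** *Let $b:\mathbb T\to\mathbb R^2$ be a smooth counterclockwise parametrization, with $b'\neq0$, of a simple closed curve of positive curvature. Let $\xi:\mathbb T\to\mathbb R$ be smooth and not an affine function of $b$. Then there are smooth $u:\mathbb T\to\mathbb R^2$ and $\beta:\mathbb T\to\mathbb R$, and $c>0$, such that*
$$b'\cdot u'+\xi'\beta'=0,\qquad\Delta b\cdot\Delta u+\Delta\xi\,\Delta\beta\ge c\delta^4\quad\text{for all }\psi,\varphi. \tag{3.17}$$

**Proof.** Adding an affine function of $b$ to $\xi$ does not affect the assertion, because its slope times $\beta$ can be absorbed into $u$.

*Step 1: a nondegenerate bitangent plane.* Let $D$ be the body bounded by $b$, and let $\Xi$ be the lower convex envelope on $D$ of the boundary values $\xi$. An interior point of $D$ is a convex combination of at least two boundary points that realizes the value of $\Xi$. Every affine function supporting $\Xi$ at this interior point agrees with $\xi$ to first order at those boundary points. A chord is transversal to the curve, so this determines the affine function. Hence $\Xi$ is $C^1$ in the interior of $D$.

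The gradient of $\Xi$ is not constant, since otherwise $\xi$ would be affine in $b$. Its range is connected, and so has positive one dimensional Hausdorff measure. Each slope in this range belongs to one affine minorant of $\xi$ with at least two contact points. We discard two sets of slopes.

- Only countably many slopes have three or more contact points, because the corresponding triangles have disjoint interiors.
- The slopes with a degenerate contact point form a null set. Indeed, define $g(\varphi)\in\mathbb R^2$ by $g\cdot b'=\xi'$ and $g\cdot b''=\xi''$. At a degenerate contact point $\varphi$, the slope equals $g(\varphi)$. The contact is a minimum, so also $g\cdot b'''=\xi'''$ there. Differentiating the two defining equations gives $g'(\varphi)=0$. The image of $\{g'=0\}$ under $g$ has length zero.

Choose a remaining slope and subtract its affine minorant. We may now assume that $\xi\ge0$ has exactly two zeros $\varphi_1,\varphi_2$, with $\xi''(\varphi_i)>0$. After a rigid motion of the plane, $b=(b_1,b_2)$ satisfies $b_2(\varphi_i)=0$. Let $I_+$ and $I_-$ be the closed arcs on which $b_2\ge0$ and $b_2\le0$.

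*Step 2: two piecewise smooth motions.* First take $(u,\beta)=((0,\xi),-b_2)$ on $I_+$ and $(u,\beta)=0$ on $I_-$. This pair is continuous and satisfies the equation in (3.17) on each arc. Let $F_1$ be the corresponding left side of the inequality in (3.17). It vanishes when $\varphi$ and $\psi$ lie on the same arc. For interior points $\varphi\in I_+$ and $\psi\in I_-$,
$$F_1=|b_2(\psi)|\,\xi(\varphi)+b_2(\varphi)\,\xi(\psi)>0. \tag{3.18}$$

For the second motion, choose a function $w$, with jumps allowed at $\varphi_1,\varphi_2$, such that
$$w'=-\Big(\int_{I_\pm}|b_2|\Big)^{-1}\quad\text{on }I_\pm .$$
Integration by parts gives $\int_{\mathbb T}wb_2'=0$. Adding a constant to $w$ on $I_+$, we also arrange $\int_{\mathbb T}wb_1'=0$. So $u'=wRb'$ and $\beta=0$ define a continuous periodic pair that satisfies the equation in (3.17). For $\psi<\varphi<\psi+2\pi$, integration by parts gives
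$$F_2:=\Delta b\cdot\Delta u=-\int_\psi^\varphi\det\big(b(\zeta)-b(\psi),\Delta b\big)\,dw(\zeta). \tag{3.19}$$
The determinant is positive for $\psi<\zeta<\varphi$. Thus $F_2>0$ for distinct points on the same closed arc.

When $\varphi-\psi$ is small, the determinant is comparable to $(\zeta-\psi)(\varphi-\zeta)(\varphi-\psi)$. The continuous part of $dw$ then contributes at least $c\delta^4$ to (3.19). A jump at $\varphi_i\in(\psi,\varphi)$ contributes at least $-Cst(s+t)$, where $s=\varphi_i-\psi$ and $t=\varphi-\varphi_i$. In this situation (3.18) gives $F_1\ge c\,st(s+t)$.

Hence $MF_1+F_2\ge c\delta^4$ near the diagonal for all large $M$. On the remaining compact set of pairs, $F_1\ge0$, and $F_2>0$ wherever $F_1=0$. So the bound holds everywhere for a large $M$ and a smaller $c$.

*Step 3: smoothing.* For small $\kappa$, the implicit function theorem gives smooth $c_0(\kappa),c_1(\kappa)$ such that
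$$\xi-\kappa b_2-c_1(\kappa)b_1-c_0(\kappa)$$
is nonnegative and has exactly two zeros $\varphi_i(\kappa)$, both nondegenerate. Indeed, the gradients of the two local minimum values with respect to $(c_0,c_1)$ are the independent vectors $-(1,b_1(\varphi_i))$. Since $b_2(\varphi_i)=0$, we have $c_0'(0)=c_1'(0)=0$, and therefore
$$\varphi_i'(0)=b_2'(\varphi_i)/\xi''(\varphi_i)\neq0 .$$

Apply Step 2 for each small $\kappa$. Its data depend smoothly on $\kappa$, so $M$ and $c$ can be chosen uniformly. We obtain Lipschitz solutions $(u_\kappa,\beta_\kappa)$ of (3.17). As functions of $(\kappa,\varphi)$, they are smooth up to the curves $\varphi=\varphi_i(\kappa)$ from either side.

Average them against a smooth probability density in $\kappa$ with small support. This preserves (3.17). The average is smooth in $\varphi$, because the two curves are locally smooth graphs over the $\varphi$-axis. □

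**Lemma 3.7.** *Every regular space of dimension at least four that is not a Hilbert space satisfies Condition L.*

**Proof.** By the parallelogram law, $E$ has a four dimensional subspace that is not Hilbert. If $(\alpha,\nu)$ satisfies Condition L in this subspace, then $(J_E\nu/\|\nu\|,\nu)$ satisfies it in $E$, since all the pairings involved are unchanged. So let $\dim E=4$. Call a function *antiperiodic* if it changes sign under $\varphi\mapsto\varphi+\pi$. Such a function has mean zero.

*Step 1: a plane loop.* For a two dimensional subspace $W\subset E^*$, put $Y=\operatorname{span}J^{-1}(W)$. For $w\in W$ and $f\in Y^\perp$,
$$\|w\|^2=\langle J^{-1}w,w+f\rangle\le\|w\|\,\|w+f\|.$$
Thus $W\cap Y^\perp=\{0\}$. If $\dim Y=2$, the projection onto $W$ along $Y^\perp$ has norm one. By Lemma 2.3, we can therefore fix $W$ with $\dim Y\ge3$.

Choose a basis $f_1,\dots,f_4$ of $E^*$ with $W=\operatorname{span}\{f_1,f_2\}$, and use the dual basis $e_1,\dots,e_4$ in $E$. If $\dim Y=3$, we require in addition that $f_4$ span $Y^\perp$ and that
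$$D^2H(w_0)(f_3,f_4)\ne0\quad\text{for some unit vector }w_0\in W. \tag{3.20}$$
This is achieved by adding a multiple of $f_4$ to $f_3$, because $D^2H$ is positive definite.

Let $b$ be an antiperiodic counterclockwise parametrization of the unit sphere of $W$, as in Lemma 3.6. Choose $\rho_0>0$ so that
$$\nu^0:=\rho_0\nabla H(b,0,0)=(-Rb',\nu^0_3,\nu^0_4).$$
The functions $\nu_1^0,\nu_2^0,\nu_3^0$ are linearly independent. So the antiperiodic primitive $\xi$ of $-\nu_3^0$ is not an affine function of $b$. Take $(u,\beta)$ from Lemma 3.6. Averaging it with $-(u,\beta)(\cdot+\pi)$, we may assume that it is antiperiodic.

*Step 2: bending the loop.* For small $\varepsilon$ put
$$\alpha^\varepsilon=(\mu_\varepsilon b,\varepsilon\beta,0),\qquad\nu^\varepsilon=\rho_0(1+\varepsilon\rho)\nabla H(\alpha^\varepsilon).$$
Here the function $\mu_\varepsilon$, close to $1$, is determined by $\|\alpha^\varepsilon\|=1$, and the smooth $\pi$-periodic function $\rho$ will be chosen below. Both curves are antiperiodic.

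Let $\dot b$ and $\dot n$ be the $\varepsilon$-derivatives at $0$ of the first two coordinates of $\alpha^\varepsilon$ and of $\nu^\varepsilon$, respectively. Differentiating $\langle(\alpha^\varepsilon)',\nu^\varepsilon\rangle=0$ gives
$$b'\cdot(-\dot n-R\dot b')+\xi'\beta'=0 .$$
By (3.17), $-\dot n-R\dot b'$ differs from $u'$ by a multiple of $Rb'$. The function $\rho$ enters $-\dot n$ through the term $\rho Rb'$. We can therefore choose $\rho$ so that
$$-\dot n-R\dot b'=u' .$$
It is $\pi$-periodic because all the vectors involved are antiperiodic.

Put $G^\varepsilon=-\langle\Delta\alpha^\varepsilon,\int_\psi^\varphi\nu^\varepsilon\rangle$. Then $G^0=\Delta b\cdot R\Delta b=0$, and
$$\partial_\varepsilon G^\varepsilon\big|_{\varepsilon=0}=\Delta\dot b\cdot R\Delta b+\Delta\beta\,\Delta\xi-\Delta b\cdot\int_\psi^\varphi\dot n=\Delta b\cdot\Delta u+\Delta\xi\,\Delta\beta .$$
By Lemma 2.5, the Taylor remainder is $O(\varepsilon^2(\varphi-\psi)^4)$. Hence, for small $\varepsilon>0$,
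$$G^\varepsilon(\psi,\varphi)\ge\tfrac12c\,\varepsilon(\varphi-\psi)^4\qquad(0\le\varphi-\psi\le\pi). \tag{3.21}$$

*Step 3: independence of the coordinates.* We can arrange that the four coordinates of $\nu^\varepsilon$ are linearly independent functions for small $\varepsilon>0$. This is automatic if $\dim Y=4$.

If $\dim Y=3$, then $\langle f_4,\nabla H\rangle$ vanishes on $W$, and so
$$\nu_4^\varepsilon=\varepsilon\chi\beta+O(\varepsilon^2),\qquad\chi=\rho_0\,D^2H(b,0,0)(f_3,f_4).$$
It suffices to have $\chi\beta\notin V:=\operatorname{span}\{\nu_1^0,\nu^0_2,\nu^0_3\}$. By (3.20), $\chi$ does not vanish on some interval, so there is a smooth antiperiodic $\beta_1$ with $\chi\beta_1\notin V$. Let $u_1$ be the antiperiodic primitive of $-\xi'\beta_1'b'/|b'|^2$. If $\chi\beta\in V$, add a small multiple of $(u_1,\beta_1)$ to $(u,\beta)$ before Step 2. By Lemma 2.5, (3.17) persists with a smaller $c$.

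*Step 4: outward drift.* Fix such an $\varepsilon$. For $t$ near $0$, set
$$\hat\alpha(\varphi,t)=(\mu(\varphi,t)b,\varepsilon\beta,t),\qquad\hat\nu(\varphi,t)=\rho_0(1+\varepsilon\rho)\nabla H(\hat\alpha),$$
where $\mu$ is again determined by $\|\hat\alpha\|=1$. Let $m(t)$ and $M(t)$ be the means over $\mathbb T$ of $\hat\nu$ and $\hat\nu\hat\nu^{\mathsf T}$. Then $m(0)=0$, and $M(t)$ is invertible by Step 3.

For small $\kappa>0$ and $s\in[-\kappa/2,0]$, put $t=\kappa+s$ and
$$\alpha(\varphi,s)=\hat\alpha(\varphi,t),\qquad\nu(\varphi,s)=\Big(1-\hat\nu\cdot M(t)^{-1}\big(m(t)+\kappa e_4\big)\Big)\hat\nu .$$
The scalar factor is close to $1$, so (L1) holds. The mean of $\nu$ is $-\kappa e_4$. Thus $e(s)=\kappa e_4$, $k(s)=\kappa(\kappa+s)$ and $\langle\partial_s\alpha,e\rangle=\kappa$, which gives (L2).

As $\kappa\to0$, the pair $(\alpha,\nu)(\cdot,0)$ tends to $(\alpha^\varepsilon,\nu^\varepsilon)$ with all derivatives. So (L3) follows for small $\kappa$ from (3.21) and Lemma 2.5. □

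**Theorem 3.2.** *Let $E$ be a regular space with $4\le\dim E<\infty$ that is not a Hilbert space. For each choice of $\lambda,\gamma>0$ and $|\theta|<1$, there are a Lipschitz monotone mapping $A:E\to E^*$ with $A^{-1}0=\{0\}$ and starting points for which (1.4) satisfies*
$$\liminf_{n\to\infty}\frac{\|x_n\|}{n}>0,\qquad\|u_n-Q^A_\lambda u_n\|>1\quad\text{for all }n.$$
*In particular, this applies to (1.2), which is the case $\theta=0$, $\gamma=1$.*

**Proof.** Combine Lemmas 3.5 and 3.7. □

**Corollary 3.1.** *Let $E$ be a finite dimensional space with a regular norm, and let $\lambda>0$. The following are equivalent.*

1. *For every maximal monotone operator with a unique null point, every sequence (1.2) converges to that point.*
2. *For every Lipschitz monotone $A:E\to E^*$ with a unique null point, every sequence (1.2) is bounded.*
3. *$\dim E\le3$, or $E$ is a Hilbert space.*

**Proof.** A continuous monotone mapping on $E$ is maximal monotone, so (1) implies (2). Theorem 3.2 shows that (2) implies (3). Theorem 3.1 and Rockafellar's theorem [13] show that (3) implies (1). □

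**Corollary 3.2.** *Let $E_1=E_2=E$ be as in Theorem 3.2, let $L=I$, and fix $\lambda>0$.*

1. *There are a Lipschitz monotone $A$ and a starting point such that (1.3), with $B=0$, is unbounded for every choice of the step sizes $\gamma_n$.*
2. *For each constant step size $\gamma_n=\gamma>0$, there are a Lipschitz monotone $B$ and a starting point such that (1.3), with $A=0$, is unbounded.*

*In both cases the split common null point problem has exactly one solution.*

**Proof.** The metric resolvent of the zero operator is the identity. So (1.3) reduces to (1.2) in the first case, and to (1.4) for $B$ with $\theta=0$ in the second. Apply Theorem 3.2. □

## 4. Illustration in $\ell_p$ spaces

Lemma 3.5 does not require a regular norm. We now verify Condition L directly for the usual $p$-norms.

**Example 4.1.** *Let $1<p<\infty$ and $p\ne2$. For all sufficiently large $m$, the space $\ell_p^{2m}$ satisfies Condition L. Hence the conclusion of Theorem 3.2 holds in it.*

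**Proof.** Let $q=p/(p-1)$ and $j(t)=|t|^{q-1}\operatorname{sgn}t$. Write $[u]$ for the mean of a function $u$ on $\mathbb T$. If $u$ and $j(u)$ are smooth, put
$$C_u(\zeta)=[u(\cdot+\zeta)\,j(u)],\qquad G_u(h)=\int_0^h\big(C_u(-\zeta)-C_u(\zeta)\big)\,d\zeta .$$
Then $G_u(\varphi-\psi)$ is the expression in (L3) for the curves $u(\cdot+\varphi)$ and $j(u)(\cdot+\varphi)$, paired by the mean. The function $G_u$ is even and periodic. It vanishes to fourth order at $0$, because $C_u'(0)=[u'j(u)]=0$.

*A function that supplies the drift.* Let $\chi(t)=\exp(-1/(1-t^2))$ for $|t|<1$, and $\chi(t)=0$ otherwise. Choose $w$ strictly between $1/2$ and $2^{1-q}$. On $\mathbb T$, let
$$f_+(\varphi)=\chi(\varphi),\qquad f_-(\varphi)=2\chi\big((\varphi-\pi)/w\big),\qquad f=f_+-f_- .$$
The two bumps have disjoint supports, and all their positive powers are smooth. Since $f$ is even, $G_f=0$. The means $[f]$ and $[j(f)]$ have the signs of $1-2w$ and $1-2^{q-1}w$. Therefore $[f][j(f)]<0$.

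*A function that supplies (L3).* Let $g_1=\cos\varphi+\operatorname{sgn}(q-2)\sin2\varphi$ and $g=\varepsilon(1+\tau g_1)$. A direct computation gives
$$[g_1(\cdot+\zeta)\,g_1^2]=-\tfrac12\operatorname{sgn}(q-2)\sin\zeta\,(1-\cos\zeta).$$
Expand $j(1+\tau g_1)$ in $\tau$. The terms of $C_g$ of order less than three are even in $\zeta$, so
$$G_g(h)=\varepsilon^q\Big(\tfrac14(q-1)|q-2|\,\tau^3(1-\cos h)^2+O(\tau^4h^4)\Big).$$
The remainder has this form because it is $O(\tau^4)$ in $C^4$ and vanishes to fourth order at $0$.

Fix a small $\tau>0$, so that $g>0$ and $G_g(h)\ge ch^4$ on $[0,\pi]$. Then fix $\varepsilon>0$ so small that
$$[f][j(f)]+[g][j(g)]<0. \tag{4.1}$$
Multiply $f_\pm$ and $g$ by a common positive factor so that $[|f|^q]+[g^q]=1$.

*Sampling.* Give every coordinate of $\mathbb R^{2m}$ the weight $1/m$, both in the $p$-norm and in the pairing. The resulting space is isometric to $\ell_p^{2m}$. Put $\varphi_i=\varphi+2\pi i/m$ and $[u]_m=\frac1m\sum_{i=1}^mu(\varphi_i)$. For smooth $u$, the function $[u]_m$ of $\varphi$ tends to $[u]$ with all derivatives as $m\to\infty$. Define
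$$\alpha(\varphi,s)=\Big(\big(\lambda_+f_+(\varphi_i)-\lambda_-f_-(\varphi_i)\big)_{i\le m},\ \big(g(\varphi_i)\big)_{i\le m}\Big),\qquad\nu=j(\alpha),$$
where $j$ acts on each coordinate and $\lambda_\pm(\varphi,s)$ solve
$$\lambda_+[f_+]_m-\lambda_-[f_-]_m=(1+s)[f],\qquad\lambda_+^q[f_+^q]_m+\lambda_-^q[f_-^q]_m+[g^q]_m=1 .$$

With exact means and $s=0$, this system has the solution $(1,1)$. Its Jacobian determinant there is $q([f_+][f_-^q]+[f_-][f_+^q])>0$. So for large $m$ and small $|s|$ it has smooth positive solutions that are $2\pi/m$-periodic in $\varphi$. Moreover $\lambda_\pm(\cdot,0)\to1$ with all derivatives as $m\to\infty$. The mappings $\alpha$ and $\nu$ are smooth, and the second equation gives (L1).

The shift $\varphi\mapsto\varphi+2\pi/m$ permutes each block of coordinates cyclically. Hence $e(s)$ is constant on each block. Its two values at $s=0$ tend to $-[j(f)]$ and $-[j(g)]$ as $m\to\infty$. For $m\ge3$, the block means of $\alpha$ are exactly $(1+s)[f]$ and $[g]$. So $k(s)$ does not depend on $\varphi$. The two inequalities in (L2) follow, for large $m$, from (4.1) and $[f][j(f)]<0$.

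Finally, the kernel of Lemma 2.5 at $s=0$ converges uniformly to the kernel of the unsampled curves. Therefore, for $h=\varphi-\psi\in[0,\pi]$,
$$G_0(\psi,\varphi)=G_f(h)+G_g(h)+o(1)h^4 .$$
This gives (L3) for large $m$. □

## 5. Conclusion

Among finite dimensional spaces with regular norms, the proximal point algorithm with metric resolvents and a constant parameter converges for all uniquely solvable null point problems exactly when the space is Hilbert or has dimension at most three. In every other such space, and in some finite dimensional $\ell_p$ space for each $p\in(1,\infty)\setminus\{2\}$, it can diverge at linear speed for a Lipschitz operator. Constant relaxation and constant inertia in $(-1,1)$ do not prevent this. The direct scheme (1.3) therefore needs some modification, such as those used in [6, 17], already in dimension four.

Two cases are not settled here. One is dimension at most three with an unbounded set of null points. The other is the classification of smooth, strictly convex norms that are not regular, which includes finding the least dimension in which a given $p$-norm fails.

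## References

[1] K. Aoyama, F. Kohsaka and W. Takahashi, *Three generalizations of firmly nonexpansive mappings: their relations and continuity properties,* J. Nonlinear Convex Anal., 2009, 10, 131–147.

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization,* Math. Program., 2022, 195, 553–603.

[3] C. Byrne, Y. Censor, A. Gibali and S. Reich, *The split common null point problem,* J. Nonlinear Convex Anal., 2012, 13, 759–775.

[4] R. Connelly, *Rigidity and energy,* Invent. Math., 1982, 66, 11–33.

[5] O. Güler, *On the convergence of the proximal point algorithm for convex minimization,* SIAM J. Control Optim., 1991, 29, 403–419.

[6] A. T. Jude, G. C. Ugwunnadi and B. Ali, *An inertial Tseng's extragradient method for approximating solution of split problems in Banach spaces,* J. Nonlinear Model. Anal., 2025, 7(4), 1383–1415.

[7] S. Kakutani, *Some characterizations of Euclidean space,* Japan. J. Math., 1939, 16, 93–97.

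[8] S. Kamimura, F. Kohsaka and W. Takahashi, *Weak and strong convergence theorems for maximal monotone operators in a Banach space,* Set-Valued Anal., 2004, 12, 417–429.

[9] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen,* Fund. Math., 1934, 22, 77–108.

[10] E. Laude and P. Patrinos, *Anisotropic proximal point algorithm,* arXiv preprint, 2023.

[11] F. J. Luque, *Nonlinear proximal point algorithms,* Ph.D. thesis, Massachusetts Institute of Technology, 1984.

[12] S. Ohsawa and W. Takahashi, *Strong convergence theorems for resolvents of maximal monotone operators in Banach spaces,* Arch. Math., 2003, 81, 439–445.

[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm,* SIAM J. Control Optim., 1976, 14, 877–898.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis,* Springer, Berlin, 1998.

[15] G. T. Sallee, *Stretching chords of space curves,* Geom. Dedicata, 1973, 2, 311–315.

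[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory,* 2nd ed., Cambridge University Press, Cambridge, 2014.

[17] W. Takahashi, *The split common null point problem in Banach spaces,* Arch. Math., 2015, 104, 357–365.
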